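# Accelerated Computation of Unregularized Wasserstein Barycenters over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for Wasserstein barycenters over a network impose agreement through the matrix $\bar W\otimes I_n$, where $\bar W$ is the graph Laplacian. We ask which matrix should replace $I_n$. In the plane, the answer is the matrix of negative distances between the support points. With it, the fast gradient method needs no entropy regularization, and for inputs of bounded density its error after $N$ rounds is $O(\log N/N^2)$, uniformly in the support. On planar grids, no matrix improves the condition constant of the method by more than a fixed factor. In dimension three and above, this constant is polynomial in $n$ for every matrix. We avoid that loss by adapting the metric during the run, and reach accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}\log^2 n)$ averaging steps in every dimension.

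## I. Introduction

The Wasserstein barycenter (WB) [1] averages probability distributions by displacing their mass, which makes it well suited to images and shapes. Suppose the distributions are stored at the $m$ nodes of a network, and the barycenter is sought on $n$ given points. Uribe, Dvinskikh, Dvurechensky, Gasnikov and Nedić [2] add an entropy term of weight $\gamma$, encode agreement by the interaction matrix $\bar W\otimes I_n$, and run a fast gradient method on the dual problem. Their error bound after $N$ rounds is of order $1/(\gamma N^2)$. Accuracy $\varepsilon$ in the unregularized problem calls for $\gamma\lesssim\varepsilon$, and hence for about $1/\varepsilon$ rounds.

The factor $I_n$ ignores the geometry of the support. It charges as much for misplacing mass by one pixel as for misplacing it across the image. Any matrix $B$ that is positive definite on zero-sum vectors defines the same constraint and uses the same messages. *Which $B$ is best, and how much does it gain?*

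Later first-order guarantees keep the exponent of $\varepsilon$. The method of [2] was extended to continuous inputs in [3], and it takes $\tilde O(\sqrt n/\varepsilon)$ rounds on a fixed network [4]. Decentralized mirror-prox avoids regularization and converges at rate $1/N$ [5]. Area convexity [6], [7] gives $\tilde O(1/\varepsilon)$ iterations with only logarithmic dependence on $n$ [8]. These results allow general costs. For movable support points, the recent method of [9] guarantees stationarity and a constant-factor approximation.

Geometry has been used in centralized solvers, through kernel expansions [10] and $\dot H^1$ gradients [11]. The closest such work on barycenters is Sobolev gradient ascent [12], with the proved rate $N^{-1/2}$. The unregularized semi-discrete dual is known to be regular, with constants that depend on the configuration of the support points [13]. Under two-sided density bounds and further assumptions, the barycenter objective grows at least like the sixth power of the 2-Wasserstein distance to its minimizer [14].

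We use the quadratic cost on $[0,1]^d$ and assume only that the inputs have densities at most $\rho$. They may vanish, be discontinuous, or have disconnected supports. Let $\chi$ be the condition number of the graph and $D$ its diameter, so that $D=O(\sqrt\chi\log m)$ [15]. We prove three results.

1. For $d=2$ and $B_{jk}=-|x_j-x_k|$, the method of [2] has error $O(\rho\chi\log N/N^2)$ for every support and every $\gamma\ge0$ (Theorem 1).
2. On planar grids, this $B$ minimizes the product of the smoothness constant and the squared dual radius, up to a constant factor. For $d\ge3$ the product is at least $c_d\,n^{1-2/d}$ for every $B$ (Theorem 2).
3. In every dimension, a method with a varying metric takes $O(Dd\log^2n\,\sqrt{\rho/\varepsilon})$ rounds, with messages of $O(n)$ numbers (Theorem 3).

To our knowledge, these are the first bounds of order $\varepsilon^{-1/2}$ for the distributed unregularized problem that depend at most polylogarithmically on $n$.

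Section II sets up the problem. Section III proves two auxiliary estimates and then presents the algorithms and the main results. Section IV treats histogram inputs, and Section V discusses limitations.

**Notation:** $S_1(n)$ is the probability simplex, with $n\ge2$, and $Z=\{\sigma\in\mathbb R^n:\mathbf 1^T\sigma=0\}$. We write $Q=[0,1]^d$ and $|\cdot|$ for the Euclidean norm. A function is identified with its vector of values at the support points, and $\operatorname{Lip}(u)=\max_{j\ne k}|u_j-u_k|/|x_j-x_k|$. On $Z$, the Kantorovich norm is $\|\sigma\|_K=\max\{\langle u,\sigma\rangle:\operatorname{Lip}(u)\le1\}$. Squares, roots, exponentials and logarithms of vectors are entrywise. The letters $c,C$ denote positive absolute constants, and $c_d>0$ depends only on $d$. Their values may change between occurrences.

## II. Problem Statement

### A. Optimal Transport to a Finite Support

Fix distinct points $x_1,\dots,x_n\in Q$. For a probability measure $q$ on $Q$, a vector $p\in S_1(n)$ and $\gamma\ge0$, let

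$$
\mathcal W_{\gamma,q}(p)=\min_\pi\int\sum_j\pi_j(z)\big(|x_j-z|^2+\gamma\log\pi_j(z)\big)\,dq(z).
$$

The minimum is over measurable $\pi:Q\to S_1(n)$ with $\int\pi\,dq=p$. For $\gamma=0$ this is the squared Wasserstein distance. For discrete $q$ it is the function used in [2], up to an additive constant.

Maximizing pointwise in $z$ gives the familiar conjugate [3], [16]:

$$
\mathcal W^*_{\gamma,q}(y)=\gamma\int\log\sum_je^{(y_j-|x_j-z|^2)/\gamma}\,dq,\qquad
\mathcal W^*_{0,q}(y)=\int\max_j\big(y_j-|x_j-z|^2\big)\,dq .
$$

For $\gamma>0$ its gradient is $p_q(y)=\int\pi^y\,dq$, where $\pi^y_j(z)\propto e^{(y_j-|x_j-z|^2)/\gamma}$. If $q$ has a density, the conjugate is also differentiable for $\gamma=0$. In that case $[p_q(y)]_j$ is the mass of the Laguerre cell on which $j$ attains the maximum. We write

$$
\mathcal D_q(y,u)=\mathcal W^*_{\gamma,q}(y+u)-\mathcal W^*_{\gamma,q}(y)-\langle p_q(y),u\rangle .
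$$

Let $\Phi$ be the set of *potentials*

$$
\varphi(x)=\inf_{z\in Q}\big(|x-z|^2-b(z)\big),\qquad b:Q\to[-\infty,0],\quad \sup b=0 .
$$

Up to constants, these are the functions for which $|x|^2-\varphi(x)$ is a supremum of affine functions with slopes in $2Q$. They are $2\sqrt d$-Lipschitz on $Q$.

For every $p\in S_1(n)$, with positive entries if $\gamma>0$, there is $\varphi\in\Phi$ such that

$$
\mathcal W_{\gamma,q}(p')\ge\mathcal W_{\gamma,q}(p)+\langle\varphi+\gamma\log p,\;p'-p\rangle\quad\text{for all }p'\in S_1(n).\tag{1}
$$

For $\gamma=0$ the logarithm is omitted, and (1) is Kantorovich duality [17]. For $\gamma>0$, take a subgradient $y$ at the relative interior point $p$. The equation $p=p_q(y)$ reads $y=\gamma\log p+\varphi$, where $\varphi(x)=-\gamma\log\int e^{-|x-z|^2/\gamma}d\nu(z)$ for a finite positive measure $\nu$ on $Q$. The function $|x|^2-\varphi(x)$ is convex with gradient in $2Q$, as required.

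### B. Barycenters over a Network

The agents form a connected undirected graph $\mathcal G=(V,E)$ with $m\ge2$ nodes. Its Laplacian $\bar W$ has largest eigenvalue $\lambda_{\max}$ and smallest positive eigenvalue $\lambda_2$, and $\chi=\lambda_{\max}/\lambda_2$. In one round, each agent computes locally and sends $O(n)$ real numbers to each neighbor. Agent $i$ holds $q_i$, and the goal is to minimize

$$
F(p)=\frac1m\sum_{i=1}^m\mathcal W_{\gamma,q_i}(p),\qquad p\in S_1(n).
$$

We denote a minimizer by $p^*$ and the minimum by $F^*$.

Call a symmetric $n\times n$ matrix $B$ *admissible* if $\|\sigma\|_B^2=\sigma^TB\sigma$ is positive on $Z\setminus\{0\}$, and put $W=\bar W\otimes B$. If the blocks $p^i$ of a stacked vector $\mathtt p$ have equal sums, then

$$
|\mathtt p|_W^2:=\mathtt p^TW\mathtt p=\sum_{\{i,j\}\in E}\|p^i-p^j\|_B^2 .
$$

This vanishes exactly at consensus. The choice $B_{jk}=-|x_j-x_k|$ gives the energy distance of Székely [18], and we call it the *energy matrix*.

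## III. Algorithms and Results

### A. Smoothness of the Dual without Regularization

For a density $q$, extended by zero outside $Q$, and a unit vector $\theta$, define

$$
\Theta_\theta(q)=\int_{\theta^\perp}\operatorname*{ess\,sup}_{s\in\mathbb R}q(z+s\theta)\,dz,\qquad \Theta(q)=\sum_{k=1}^d\Theta_{e_k}(q).
$$

We always have $\Theta(q)\ge d$. If $q\le\rho$, then $\Theta(q)\le d\rho$, and in the plane $\Theta_\theta(q)\le\sqrt2\rho$ for every $\theta$.

We recall the standard slicing formula for the planar energy matrix. For $\sigma\in Z$, set

$$
C_\theta(t)=\sum_{k:\,\langle\theta,x_k\rangle\le t}\sigma_k,\qquad g_\theta(t)=-\sum_k\sigma_k\,|t-\langle\theta,x_k\rangle| ,
$$

so that $g_\theta'=-2C_\theta$. For a uniformly random direction, $|x|=\frac\pi2\mathbb E_\theta|\langle\theta,x\rangle|$. Integration by parts and Plancherel's theorem then give

$$
[B\sigma]_j=\frac\pi2\,\mathbb E_\theta\, g_\theta(\langle\theta,x_j\rangle),\qquad
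\|\sigma\|_B^2=\pi\,\mathbb E_\theta\!\int C_\theta^2=\frac1{2\pi}\int_{\mathbb R^2}\frac{|\hat\sigma(\xi)|^2}{|\xi|^3}\,d\xi,\tag{2}
$$

where $\hat\sigma(\xi)=\sum_j\sigma_je^{-\mathrm i\langle\xi,x_j\rangle}$. In particular, this matrix is admissible.

The next lemma replaces the smoothness constant $1/\gamma$. It rests on the fact that the gradient of a Lipschitz convex function has bounded variation, which is exploited for a different purpose in [19].

**Lemma 1.** *Let $q$ have a density, and let $\gamma\ge0$ and $y\in\mathbb R^n$.*

*(a) For all $u\in\mathbb R^n$, $\ \mathcal D_q(y,u)\le\frac14\Theta(q)\operatorname{Lip}(u)^2$.*

*(b) If $d=2$, $q\le\rho$ and $B$ is the energy matrix, then $\mathcal D_q(y,B\sigma)\le\frac{3\rho}2\|\sigma\|_B^2$ for all $\sigma\in Z$.*

*Proof.* It suffices to treat $\gamma>0$, because the conjugate and its gradient converge as $\gamma\to0$ by dominated convergence. The Hessian is the quadratic form

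$$
H_y(u)=\frac1\gamma\int\operatorname{Var}_z(u_J)\,q(z)\,dz,\qquad J\sim\pi^y(z).
$$

First let $u_j=g(t_j)$, where $t_j=\langle\theta,x_j\rangle$ and $g$ is absolutely continuous with $g'\in L^2(\mathbb R)$. Put $\Gamma(t)=\int_{-\infty}^t(g')^2$. By Cauchy–Schwarz,

$$
(g(t)-g(t'))^2\le(t-t')(\Gamma(t)-\Gamma(t')).
$$

Applying this to two independent copies of $t_J$ gives

$$
\operatorname{Var}_z(u_J)\le\operatorname{Cov}_z\big(t_J,\Gamma(t_J)\big)=\frac\gamma2\,\partial_\theta\,\mathbb E_z\Gamma(t_J).
$$

The equality holds because $\pi_j^y(z)\propto e^{(y_j-|x_j|^2+2\langle x_j,z\rangle)/\gamma}$. On each line parallel to $\theta$, the function $z\mapsto\mathbb E_z\Gamma(t_J)$ is thus nondecreasing, with values in $[0,\int(g')^2]$. Integrating line by line yields

$$
H_y(u)\le\tfrac12\,\Theta_\theta(q)\int(g')^2.\tag{3}
$$

For (a), two independent copies give $\operatorname{Var}_z(u_J)\le\operatorname{Lip}(u)^2\sum_k\operatorname{Var}_z\langle e_k,x_J\rangle$. Applying (3) with $\theta=e_k$ and $g'=1_{[0,1]}$, we obtain $H_y(u)\le\frac12\Theta(q)\operatorname{Lip}(u)^2$.

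For (b), convexity of $H_y$ together with (2) and (3) gives

$$
H_y(B\sigma)\le\frac{\pi^2}4\cdot\frac{\sqrt2\rho}2\cdot4\,\mathbb E_\theta\!\int C_\theta^2=\frac{\pi\rho}{\sqrt2}\|\sigma\|_B^2\le3\rho\|\sigma\|_B^2 .
$$

Both bounds are uniform in $y$, so Taylor's formula completes the proof. ∎

### B. Size of the Potentials in the Plane

A change of metric helps only if the dual solutions remain small. By (2), the norm dual to the planar energy distance is of type $\dot H^{3/2}$. Potentials have this regularity up to a logarithm.

**Lemma 2.** *Let $d=2$ and let $B$ be the energy matrix. For all $\varphi\in\Phi$, $\sigma\in Z$ and $0<\delta\le1/2$,*

$$
|\langle\varphi,\sigma\rangle|\le C\sqrt{\log(1/\delta)}\,\|\sigma\|_B+C\delta\|\sigma\|_1 .
$$

*Proof.* Let $f=\min(\varphi-2,0)$ on $\mathbb R^2$. Since $\varphi\le2$ on $Q$, we have $\langle f,\sigma\rangle=\langle\varphi,\sigma\rangle$.

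The function $f$ is the infimum of the functions $\min(|x-z|^2-b(z)-2,0)$. Hence it is $2\sqrt2$-Lipschitz and vanishes outside a fixed ball, and $f-|x|^2$ is concave. The measure $\Delta f$ is therefore at most $4\,dx$, is supported in that ball, and has total mass zero. So its total variation is at most $C$.

Let $P_t$ be the heat semigroup. Then $\|\Delta P_tf\|_{L^1}\le C$, and the Lipschitz bound gives $\|\Delta P_tf\|_{L^\infty}\le Ct^{-1/2}$. Multiplying these bounds and using Plancherel's theorem,

$$
\int|\xi|^4e^{-2t|\xi|^2}|\hat f(\xi)|^2\,d\xi\le Ct^{-1/2}.
$$

Taking $t=4^{-k}$ shows that $|\xi|^3|\hat f|^2$ has integral at most $C$ over each annulus $2^k\le|\xi|\le2^{k+1}$. Its integral over the unit disc is at most $C\|f\|_{L^2}^2\le C$. Summing over the annuli,

$$
\int|\xi|^3e^{-2\delta^2|\xi|^2}|\hat f(\xi)|^2\,d\xi\le C\log(1/\delta).
$$

Fourier inversion, Cauchy–Schwarz and (2) now give $|\langle P_{\delta^2}f,\sigma\rangle|\le C\sqrt{\log(1/\delta)}\|\sigma\|_B$. Finally, $\|f-P_{\delta^2}f\|_{L^\infty}\le C\delta$ because $f$ is Lipschitz. ∎

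### C. Algorithm and Convergence Rate in the Plane

Algorithm 1 is the linear coupling scheme [20] used in [2]. The substantive changes are the multiplication by $B$ in step 3 and a step size that does not involve $\gamma$.

> **Algorithm 1: Distributed WB with the energy matrix**
>
> Set $L=3\rho\lambda_{\max}$ and $w_0^i=z_0^i=0$. For $k=1,\dots,N$, each agent $i$ does the following.
>
> 1. Set $y_k^i=\frac2{k+1}z_{k-1}^i+\frac{k-1}{k+1}w_{k-1}^i$.
> 2. Compute $p_k^i=p_{q_i}(y_k^i)$ and send it to the neighbors.
> 3. Set $g_k^i=B\sum_{j:\{i,j\}\in E}(p_k^i-p_k^j)$.
> 4. Set $w_k^i=y_k^i-\frac1Lg_k^i$ and $z_k^i=z_{k-1}^i-\frac k{2L}g_k^i$.
>
> Output $\hat p^i=\sum_{k=1}^N\frac{2k}{N(N+1)}p_k^i$.

**Theorem 1.** *Let $d=2$, $\gamma\ge0$, $N\ge2$, and $q_i\le\rho$ for all $i$. Put $\bar p=\frac1m\sum_i\hat p^i$. Then*

$$
F(\bar p)-F^*\le\frac{C\rho\chi\log N}{N^2},\qquad
\Big(\frac1m\sum_i\|\hat p^i-\bar p\|_B^2\Big)^{1/2}\le\frac{C\rho\chi\sqrt{\log N}}{N^2}.
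$$

*For $\gamma=0$, the first bound also holds for $\frac1m\sum_iF(\hat p^i)-F^*$.*

*Proof.* For stacked vectors, write $G(\mathtt y)=\sum_i\mathcal W^*_{\gamma,q_i}(y^i)$ and $\mathcal F(\mathtt p)=\sum_i\mathcal W_{\gamma,q_i}(p^i)$. Since $\bar W^2\preceq\lambda_{\max}\bar W$ and $B$ is positive on $Z$,

$$
\sum_i\big\|[(\bar W\otimes I_n)\mathtt p_k]^i\big\|_B^2\le\lambda_{\max}|\mathtt p_k|_W^2 .
$$

Lemma 1(b) therefore gives

$$
G(\mathtt w_k)\le G(\mathtt y_k)-\tfrac1{2L}|\mathtt p_k|_W^2.\tag{4}
$$

Let $a_k=k/(2L)$, $A_k=k(k+1)/(4L)$ and $\mathtt s_k=\sum_{l\le k}a_l\mathtt p_l$. Then

$$
a_k^2\le A_k/L,\qquad \mathtt z_k=-W\mathtt s_k,\qquad A_k\mathtt y_k=A_{k-1}\mathtt w_{k-1}+a_k\mathtt z_{k-1}.
$$

Convexity gives $G(\mathtt y_k)\le G(\mathtt w_{k-1})+\langle\mathtt p_k,\mathtt y_k-\mathtt w_{k-1}\rangle$, and Fenchel's equality gives $G(\mathtt y_k)=\langle\mathtt p_k,\mathtt y_k\rangle-\mathcal F(\mathtt p_k)$. Add these with weights $A_{k-1}$ and $a_k$, and use (4):

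$$
\begin{aligned}
A_kG(\mathtt w_k)-A_{k-1}G(\mathtt w_{k-1})+a_k\mathcal F(\mathtt p_k)
&\le-a_k\langle\mathtt p_k,W\mathtt s_{k-1}\rangle-\tfrac12a_k^2|\mathtt p_k|_W^2\\
&=\tfrac12|\mathtt s_{k-1}|_W^2-\tfrac12|\mathtt s_k|_W^2 .
\end{aligned}
$$

Since $\sum_iw_N^i=0$, weak duality gives $G(\mathtt w_N)\ge-mF^*$. Summing over $k$, and using $\mathtt s_N=A_N\hat{\mathtt p}$ and the convexity of $\mathcal F$, we obtain

$$
\mathcal F(\hat{\mathtt p})+\tfrac12A_N|\hat{\mathtt p}|_W^2\le mF^*.\tag{5}
$$

Let $r^2=\frac1m\sum_i\|\hat p^i-\bar p\|_B^2$, so that $|\hat{\mathtt p}|_W^2\ge\lambda_2mr^2$. For each agent, apply (1) at $\bar p$, which has positive entries if $\gamma>0$. The terms containing $\gamma\log\bar p$ cancel in the sum over $i$. By Lemma 2 with $\delta=N^{-2}$,

$$
F(\bar p)\le\tfrac1m\mathcal F(\hat{\mathtt p})+Rr+CN^{-2},\qquad R=C\sqrt{\log N}.
$$

Put $\kappa=A_N\lambda_2=N(N+1)/(12\rho\chi)$. Combining the last display with (5),

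$$
F(\bar p)-F^*+\frac\kappa4r^2\le Rr-\frac\kappa4r^2+\frac C{N^2}\le\frac{R^2}\kappa+\frac C{N^2}.
$$

As $\rho\chi\ge1$, both bounds follow.

For $\gamma=0$, inequality (1) at $\hat p^i$ and Lemma 2 give $F(\hat p^i)\le F(\bar p)+R\|\hat p^i-\bar p\|_B+CN^{-2}$. Averaging over $i$ proves the last claim. ∎

One average along a spanning tree delivers $\bar p$ itself to every agent in $O(D)$ further rounds.

### D. Optimality of the Energy Matrix

Let $X_h$ be the grid of the $n=\ell^d$ centers of the cubes of side $h=1/\ell$ that tile $Q$, with $\ell\ge2$. For an admissible matrix $B$ on $X_h$, define

$$
|u|_*=\max\{\langle u,\sigma\rangle:\sigma\in Z,\ \|\sigma\|_B\le1\},\qquad R(B)=\sup_{\varphi,\varphi'\in\Phi}|\varphi-\varphi'|_* .
$$

Let $L(B)$ be the least constant such that $\mathcal D_q(y,B\sigma)\le\frac12L(B)\|\sigma\|_B^2$ for all $y$ and all $\sigma\in Z$, when $\gamma=0$ and $q$ is uniform on $Q$.

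The proof of Theorem 1 applies to any admissible $B$. It bounds the error by a multiple of $\chi/N^2$ times the smoothness constant times $R(B)^2$. A smoothness constant that covers all densities bounded by $\rho$ is at least $L(B)$. We therefore compare matrices by the *condition constant* $L(B)R(B)^2$, which is unchanged when $B$ is rescaled.

**Theorem 2.** *Every admissible matrix on $X_h$ satisfies*

$$
L(B)R(B)^2\ge\begin{cases}c\log n,&d=2,\\ c_d\,n^{1-2/d},&d\ge3.\end{cases}
$$

*For $d=2$, the energy matrix satisfies $L(B)R(B)^2\le C\log n$.*

*Proof.* The Hilbert seminorm $|\cdot|_*$ vanishes on constants. Extend it to complex vectors by $|u|_*^2=|\operatorname{Re}u|_*^2+|\operatorname{Im}u|_*^2$. Every real $u$ equals $B\sigma$ plus a constant, for some $\sigma\in Z$ with $\|\sigma\|_B=|u|_*$. Hence $\mathcal D_q(y,u)\le\frac12L(B)|u|_*^2$.

*Step 1: lines.* Take a grid line parallel to $e_1$ and number its points $1,\dots,\ell$ in order. Let $y=0$ on the line and $y=-2d$ elsewhere. For small real $u$, the nonempty Laguerre cells of $y+u$ are slabs, and the $j$-th interface moves by $|u_{j+1}-u_j|/(2h)$. Thus $\mathcal D_q(y,u)=\frac1{4h}\sum_{j<\ell}(u_{j+1}-u_j)^2$. By homogeneity, every complex $u$ satisfies

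$$
L(B)|u|_*^2\ge\frac1{2h}\sum_{j<\ell}|u_{j+1}-u_j|^2\quad\text{on each such line}.\tag{6}
$$

*Step 2: plane waves.* Let $f_\xi(x)=e^{2\pi\mathrm i\langle\xi,x\rangle}$, where $\xi=(\xi_1,\xi')$. Fix an integer $1\le k\le\ell/2$ and a number $\xi_1\in[k/2,k]$. For $a\in\mathbb R^{d-1}$, put

$$
u^a=\int_{[0,k]^{d-1}}e^{-2\pi\mathrm i\langle\xi',a\rangle}f_\xi\,d\xi' .
$$

If $a\in[0,1]^{d-1}$, some grid line has all its transverse coordinates within $h/2$ of those of $a$. On that line, $u^a$ is a wave of frequency $\xi_1$. Its amplitude is a product of $d-1$ factors $|\sin(\pi ks)/(\pi s)|$ with $|s|\le h/2$, each at least $2k/\pi$. Also, $|e^{2\pi\mathrm i\xi_1h}-1|\ge2kh$. So (6) gives $L(B)|u^a|_*^2\ge c_dk^{2d}$.

By Plancherel's theorem,

$$
\int_{[0,k]^{d-1}}|f_\xi|_*^2\,d\xi'=\int_{\mathbb R^{d-1}}|u^a|_*^2\,da .
$$

Consequently, for $\omega$ uniform in $[\frac12,1]\times[0,1]^{d-1}$,

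$$
L(B)\,\mathbb E_\omega|f_{k\omega}|_*^2\ge c_dk^{d+1}.\tag{7}
$$

*Step 3: potentials with creases.* Let $\beta$ be the 1-periodic function equal to $s^2-s+\frac16$ on $[0,1]$. It is 1-Lipschitz, it satisfies $\beta''\le2$ as a distribution, and

$$
\beta(s)=\sum_{k\ne0}\frac{e^{2\pi\mathrm iks}}{2\pi^2k^2}.
$$

Consider the functions

$$
\psi_0(x)=\tfrac12|x|^2+\tfrac12\langle\mathbf 1,x\rangle,\qquad \psi_1(x)=\psi_0(x)-\tfrac1{2d}\,\beta(\langle\omega,x\rangle+t).
$$

Both are convex because $|\omega|^2\le d$, and on $Q$ their slopes lie in $2Q$. So $|x|^2-\psi_0$ and $|x|^2-\psi_1$ agree on $Q$ with potentials, up to constants. This gives $|\beta(\langle\omega,\cdot\rangle+t)|_*\le2dR(B)$.

Square this bound and average over $t\in[0,1]$ and $\omega$. By Parseval's identity and (7),

$$
4d^2L(B)R(B)^2\ge\sum_{k\ge1}\frac{L(B)\,\mathbb E_\omega|f_{k\omega}|_*^2}{2\pi^4k^4}\ge c_d\sum_{1\le k\le\ell/2}k^{d-3}.
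$$

This proves both lower bounds.

For the planar energy matrix, Lemma 1 gives $L(B)\le3$. Restricting the last integral in (2) to $[-\pi/h,\pi/h]^2$ gives $\|\sigma\|_B^2\ge ch\|\sigma\|_2^2\ge ch^3\|\sigma\|_1^2$. Lemma 2 with $\delta=h^2$ then yields $R(B)^2\le C\log n$. ∎

For comparison, the identity has condition constant at least $cn^{3/2}$ in the plane. Indeed, (6) applied to a coordinate vector gives $L(I_n)\ge1/(2h)$, and two potentials that differ by a linear function give $R(I_n)^2\ge cn$.

### E. Algorithm and Convergence Rate in Every Dimension

From now on, $\gamma=0$. By Theorem 2, no fixed matrix has a small condition constant when $d\ge3$. We instead use the Kantorovich norm, in which $F$ is both Lipschitz and strongly convex.

**Lemma 3.** *Suppose the $q_i$ have densities and $\frac1m\sum_i\Theta(q_i)\le\Theta$. Then, for all $p,p'\in S_1(n)$,*

$$
\|p-p'\|_K^2\le2\Theta\,\big(F(p)+F(p')-2F^*\big).
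$$

*Proof.* Let $y^i$ be a subgradient of $\mathcal W_{0,q_i}$ at $\bar p=(p+p')/2$, so that $p_{q_i}(y^i)=\bar p$. For every $u$, Fenchel's inequality and Lemma 1(a) give

$$
\begin{aligned}
\mathcal W_{0,q_i}(p)&\ge\langle y^i+u,p\rangle-\mathcal W^*_{0,q_i}(y^i+u)\\
&\ge\mathcal W_{0,q_i}(\bar p)+\langle y^i+u,p-\bar p\rangle-\tfrac14\Theta(q_i)\operatorname{Lip}(u)^2 .
\end{aligned}
$$

Add the same inequality for $(p',-u)$ and average over $i$:

$$
F(p)+F(p')-2F^*\ge\langle u,p-p'\rangle-\tfrac12\Theta\operatorname{Lip}(u)^2 .
$$

Maximizing over $u$ proves the claim. ∎

Next we parametrize Kantorovich balls by a small simplex. For each integer $t\ge1$, every $n$-point metric has a spanning graph with at most $n\lceil n^{1/t}\rceil$ edges whose shortest paths stretch distances by at most $2t+1$ [21]. With $t=\lceil\log_2n\rceil$, this gives a graph on the support with at most $2n$ edges and stretch $s_n=2\lceil\log_2n\rceil+1$.

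Let $U$ be the matrix whose $n'\le4n$ columns are $\pm(e_j-e_k)/|x_j-x_k|$, where $\{j,k\}$ ranges over these edges. Then

$$
\sigma\in Z,\quad \|\sigma\|_K\le r/s_n\quad\Longrightarrow\quad\sigma=rUv\ \text{ for some }v\in S_1(n').\tag{8}
$$

To see this, route an optimal transport from $\sigma_+$ to $\sigma_-$ along shortest paths. This expresses $\sigma$ as a nonnegative combination of columns with total weight at most $r$. Split any remaining weight equally between two opposite columns.

Let $Y=\{y\in\mathbb R^n:y_1=0,\ \operatorname{Lip}(y)\le4\sqrt d\}$. For $y\in Y$, put $\zeta(y)=U^Ty/(4\sqrt d)\in[-1,1]^{n'}$. Given a center $p_0\in S_1(n)$ and a radius $r>0$, define

$$
\mathcal L_i(y,v)=\frac{\langle y,\,p_0+rUv\rangle-\mathcal W^*_{0,q_i}(y)}{4\sqrt d\,r}.
$$

This function is concave in $y$ and affine in $v$, with $v$-gradient $\zeta(y)$.

Algorithm 2 penalizes $y$ by $\langle v_t,\zeta(y)^2\rangle$, a Laplacian form on the support whose edge weights change at every step. The form of this penalty comes from Sherman's area convexity [6], [7]. The weights follow an optimistic exponential update [22].

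> **Algorithm 2: One stage with center $p_0$, radius $r$ and length $T$**
>
> Let $v_1$ be uniform in $S_1(n')$. For $t=1,\dots,T$:
>
> 1. Agent $i$ finds a maximizer $y_t^i$ over $Y$ of $\Psi_t^i(y)=\sum_{s\le t}\mathcal L_i(y,v_s)-\langle v_t,\zeta(y)^2\rangle$, and sets $\zeta_t^i=\zeta(y_t^i)$.
> 2. The agents compute $\mu_t=\frac1m\sum_i\zeta_t^i$ and $\nu_t=\frac1m\sum_i(\zeta_t^i)^2$.
> 3. All agents set $v_{t+1}\propto\exp\big(-\eta(\sum_{s\le t}\mu_s+\mu_t+\nu_t)\big)$, with $\eta=1/40$.
>
> Put $\bar v=\frac1T\sum_{t=1}^Tv_t$. Output a point $p_+\in S_1(n)$ nearest to $p_0+rU\bar v$ in $\|\cdot\|_K$, using a common rule for ties.

Step 2 takes at most $2D$ rounds on a breadth-first spanning tree, with at most $8n$ numbers per message. The other steps are local.

**Lemma 4.** *Let the $q_i$ be arbitrary probability measures on $Q$. If $\|p_0-p^*\|_K\le r/s_n$, then*

$$
F(p_+)-F^*\le\frac{200\sqrt d\,r\log(4n)}T .
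$$

*Proof.* By (8), $p^*=p_0+rUv^*$ for some $v^*\in S_1(n')$. For the analysis, set $v_0=v_1$, $y_0^i=0$ and $\zeta_{T+1}^i=\zeta_T^i$, and extend $\mu_t,\nu_t$ accordingly. Define

$$
\Psi_t=\frac1m\sum_i\Psi_t^i(y_t^i),\qquad\delta_t=\frac1m\sum_i(\zeta_t^i-\zeta_{t-1}^i)^2,\qquad V_t=\langle v_{t-1},\delta_t\rangle .
$$

Then $\Psi_0=0$ and $V_{T+1}=0$. All sums over $t$ below run from $1$ to $T$.

*Step 1: lower bound on $\Psi_T$.* Let $\tilde p=p_0+rU\bar v$. By the minimax theorem,

$$
\max_{y\in Y}\big\{\langle y,\tilde p\rangle-\mathcal W^*_{0,q_i}(y)\big\}=\min_{p\in S_1(n)}\big\{\mathcal W_{0,q_i}(p)+4\sqrt d\,\|\tilde p-p\|_K\big\}\ge\mathcal W_{0,q_i}(p_+).
$$

The inequality holds because $\|p_+-p\|_K\le2\|\tilde p-p\|_K$ and, by (1), $\mathcal W_{0,q_i}$ is $2\sqrt d$-Lipschitz in $\|\cdot\|_K$. The penalty is at most one, so

$$
\Psi_T\ge\frac{TF(p_+)}{4\sqrt d\,r}-1 .
$$

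*Step 2: upper bound on $\Psi_T$.* The point $y_{t-1}^i$ maximizes a concave function minus a quadratic form over a convex set. Hence

$$
\Psi_{t-1}^i(y_t^i)\le\Psi_{t-1}^i(y_{t-1}^i)-\langle v_{t-1},(\zeta_t^i-\zeta_{t-1}^i)^2\rangle .
$$

Fenchel's inequality gives $\frac1m\sum_i\mathcal L_i(y_t^i,v^*)\le F^*/(4\sqrt d\,r)$. Therefore

$$
\Psi_t-\Psi_{t-1}\le\frac{F^*}{4\sqrt d\,r}+\langle\mu_t,v_t-v^*\rangle-\langle\nu_t,v_t-v_{t-1}\rangle-V_t .
$$

Sum over $t$, and sum the third term by parts. The boundary terms are $\langle\nu_1,v_0-v^*\rangle-\langle\nu_{T+1},v_T-v^*\rangle\le2$. With Step 1, this gives

$$
\frac{T\,(F(p_+)-F^*)}{4\sqrt d\,r}\le3+\sum_t\langle\mu_t+\nu_{t+1}-\nu_t,\;v_t-v^*\rangle-\sum_tV_t.\tag{9}
$$

*Step 3: the weights.* For $0\le t\le T$, define $u_t\in S_1(n')$ by $u_t\propto\exp\big(-\eta(\sum_{s\le t}\mu_s+\nu_{t+1})\big)$. In terms of the Kullback–Leibler divergence,

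$$
\begin{aligned}
\eta\langle\mu_t+\nu_{t+1}-\nu_t,\,v_t-v^*\rangle&=\langle\log u_{t-1}-\log u_t,\,v_t-v^*\rangle\\
&\le\mathrm{KL}(v^*\|u_{t-1})-\mathrm{KL}(v^*\|u_t)+\mathrm{KL}(v_t\|u_t).
\end{aligned}
$$

Also, $\mathrm{KL}(v^*\|u_0)\le\log n'+\eta$.

We have $u_t\propto v_te^{-\eta\omega_t}$, where $\omega_t=\mu_t-\mu_{t-1}+\nu_{t+1}-\nu_{t-1}$. Entrywise, $|\omega_t|\le3$ and $|\omega_t|\le3\sqrt{\delta_t}+2\sqrt{\delta_{t+1}}$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,

$$
\mathrm{KL}(v_t\|u_t)=\log\langle v_t,e^{-\eta\omega_t}\rangle+\eta\langle v_t,\omega_t\rangle\le13\eta^2\langle v_t,\delta_t+\delta_{t+1}\rangle .
$$

The exponents that define $v_t$ and $v_{t-1}$ differ by at most $4\eta$. So $v_t\le e^{8\eta}v_{t-1}\le2v_{t-1}$, and

$$
\sum_t\mathrm{KL}(v_t\|u_t)\le13\eta^2\sum_t(2V_t+V_{t+1})\le\eta\sum_tV_t .
$$

The terms $V_t$ thus cancel in (9). Its right side is at most $4+40\log n'\le44\log(4n)$, which proves the lemma. ∎

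The last ingredient is the classical restart technique [23].

**Theorem 3.** *Let $d\ge1$ and $0<\varepsilon<d$. Suppose the $q_i$ have densities with $\frac1m\sum_i\Theta(q_i)\le\Theta$. Start from the uniform vector and $\Delta=d$. While $\Delta>\varepsilon$, run Algorithm 2 from the current point with*

$$
r=s_n\sqrt{2\Theta\Delta},\qquad T=\big\lceil400\sqrt d\,r\log(4n)/\Delta\big\rceil,
$$

*replace the current point by its output, and halve $\Delta$. After*

$$
O\Big(D\log^2n\,\sqrt{d\,\Theta/\varepsilon}\Big)
$$

*rounds, all agents hold the same $p\in S_1(n)$, with $F(p)-F^*\le\varepsilon$ and $\|p-p^*\|_K\le\sqrt{2\Theta\varepsilon}$. One may take $\Theta=d\rho$ whenever $\frac1m\sum_i\|q_i\|_{L^\infty}\le\rho$.*

*Proof.* We show by induction that the current point $p_0$ satisfies $F(p_0)-F^*\le\Delta$. This holds initially because $0\le F\le d$. If it holds before a stage, Lemma 3 gives $\|p_0-p^*\|_K\le\sqrt{2\Theta\Delta}=r/s_n$. Lemma 4 then gives $F(p_+)-F^*\le\Delta/2$.

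Since $\Theta\ge d\ge\Delta$, each stage has $T=O(\log^2n\sqrt{d\Theta/\Delta})$. These bounds form a geometric series, and each iteration takes at most $2D$ rounds. The distance bound follows from Lemma 3. ∎

## IV. Histograms and Images

The inputs in [2] are atomic. We now suppose that the inputs and the barycenter are all histograms on $X_h$, and that no input has an entry larger than $\rho/n$. For an image, $\rho$ bounds the ratio of the largest to the mean intensity. In this section, $F$ is the unregularized objective of the atomic problem.

**Corollary 1.**

*(a) For $d=2$, spread each atom uniformly over its pixel and run Algorithm 1 with $\gamma=0$. Then*

$$
F(\bar p)-F^*\le\frac{C\rho\chi\log N}{N^2}+\frac\rho{2n}.
$$

*(b) For every $d$ and $0<\varepsilon<d$, restarted Algorithm 2, run on the atomic inputs, reaches $F(p)-F^*\le\varepsilon$ in a number of rounds at most*

$$
O\Big(Dd\log^2n\,\Big(\sqrt{\frac\rho\varepsilon}+\frac{\sqrt d\,\rho}{n^{1/d}\,\varepsilon}\Big)\Big).
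$$

*Proof.* For $0<a\le h$, let $\tilde q$ be obtained by spreading each atom of $q$ uniformly over a centered cube of side $a$. Its density is at most $\rho(h/a)^d$, and each coordinate projection of its support has volume at most $(a/h)^{d-1}$. Hence $\Theta(\tilde q)\le\tilde\Theta:=d\rho h/a$.

Write $\mathcal W^*_{0,q}(y)=\int(2\psi(z)-|z|^2)\,dq$, where

$$
\psi(z)=\max_j\big\{\langle x_j,z\rangle+\tfrac12(y_j-|x_j|^2)\big\}.
$$

The function $\psi$ is convex with partial derivatives in $[0,1]$, and averaging over translations preserves both properties.

We spread the atoms one coordinate at a time. The mean of a convex function over an interval of length $a$ is at least its value at the midpoint. The excess is at most $a/8$ times the increase of its derivative inside the interval. These increases sum to at most one along each of the $h^{1-d}$ grid lines, and each atom weighs at most $\rho h^d$. Therefore, for all $y$,

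$$
0\le\mathcal W^*_{0,\tilde q}(y)-\mathcal W^*_{0,q}(y)+\frac{da^2}{12}\le\frac{d\rho ha}4 .
$$

Let $\tilde F$ be the objective for the spread inputs. By conjugation, $\tilde F-F$ takes values in an interval of length $d\rho ha/4$. Part (a) follows from Theorem 1 with $a=h$.

For (b), take $a=\min\{h,\,4\varepsilon/(d\rho h)\}$, so that this length is at most $\varepsilon$. Suppose $F(p_0)-F^*\le\Delta$ with $\Delta\ge\varepsilon$. Then $p_0$ and $p^*$ have errors at most $\Delta+\varepsilon$ and $\varepsilon$ for $\tilde F$. Lemma 3 gives $\|p_0-p^*\|_K^2\le6\tilde\Theta\Delta$. Lemma 4 needs no density, so the proof of Theorem 3 applies with

$$
\Theta=3\tilde\Theta=3\max\{d\rho,\ d^2\rho^2h^2/(4\varepsilon)\}.
$$

This gives the stated bound. ∎

For fixed $d$ and $\rho$, the number of rounds is thus of order $\varepsilon^{-1/2}$, up to logarithms, for all $\varepsilon$ down to the squared pixel size. Below that scale, the coefficient of $1/\varepsilon$ tends to zero as the grid is refined, whereas in [4] it grows like $\sqrt n$.

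In part (a), a round requires the cell masses of one planar Laguerre diagram and one convolution with $-|x|$. In part (b), the local step is a convex quadratic program of polynomial size.

## V. Discussion and Conclusions

The second factor of the interaction matrix affects the convergence rate itself. In the plane, the energy matrix makes the unregularized dual smooth while keeping the potentials small, and its condition constant is optimal up to a fixed factor. In higher dimensions no fixed matrix does both. A metric that changes during the run restores the exponent $1/2$, at the price of a spanning tree and a more expensive local step.

Theorem 2 concerns the constants in the fast gradient guarantee. It is not a lower bound on the rounds used by arbitrary protocols, and we do not claim that $\varepsilon^{-1/2}$ is optimal among them. Our analysis assumes exact local computations, and we have not tested the methods numerically. We leave open whether the bound of Theorem 3 can be attained for $d\ge3$ with only one evaluation of $p_{q_i}$ per iteration.
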